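# Regression for Mixed Superquantiles: Minimax Exponents and the Second-Order Advantage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile regression estimates a linear conditional quantile at the rate $n^{-1/2}$ without modeling the rest of the conditional distribution. We determine how far this carries over to mixed superquantile (spectral) measures of risk. In our model, the conditional densities lie within constant factors of a reference density with exponential or power tails and finite variance. The conditional distribution function is $s$-Hölder in the $d$ covariates, relative to those tails. The design is known and ranges over a standard regular class. For every mixed superquantile that is finite on this model, we find the minimax exponent for the regression coefficients. The rate $n^{-1/2}$ is attainable for first-order superquantiles exactly when $s\ge d/2$, and for second-order superquantiles exactly when $s\ge d/4$. No mixed superquantile other than the expectation attains it when $s<d/4$. These thresholds persist when the design is unknown, except possibly at the boundary $s=d/4$.

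**Keywords:** superquantiles, conditional value-at-risk, second-order superquantiles, spectral measures of risk, superquantile regression, minimax rates

## 1 Introduction

For a distribution function $F$ with quantile function $q_F$, the superquantile, or conditional value-at-risk, at level $\alpha\in[0,1)$ is

$$\bar q_F(\alpha)=\frac1{1-\alpha}\int_\alpha^1q_F(\beta)\,d\beta .$$

Applying the same averaging to $\bar q_F$ gives the *second-order superquantile* of Rockafellar and Royset [15]. Applying it $k$ times in all gives the superquantile of order $k$. These are instances of the *mixed superquantiles*, or spectral measures of risk [1],

$$\mathcal R(F)=\int\bar q_F(\alpha)\,d\lambda(\alpha),\tag{1}$$

where the weighting measure $\lambda$ is a probability measure on $[0,1)$.

A main purpose of the second-order theory was regression. The hope was to estimate a linear conditional risk as directly as quantile regression estimates a linear conditional quantile. Superquantiles do not minimize an expected loss [8], so the method of [15, 16] minimizes a functional built from the second-order superquantile of the residual. Li, Zhang and He [12] showed that this need not recover the conditional superquantile. The root-$n$ theories in [12] for superquantiles, and in [5] for weighted averages of quantiles, rely instead on preliminary estimates that converge faster than $n^{-1/4}$. Over an $s$-Hölder class in $d$ covariates, that requires $s>d/2$.

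This leaves open what the best possible method can do, and whether the choice of $\lambda$ matters. The second question bears on the suggestion in [15] that second-order superquantiles may be useful as measures of risk in their own right.

We answer both questions for the model in Definition 2.2, in which conditional densities are comparable to a reference density but need not be continuous. Theorem 2.4 gives the minimax exponent, with known design, for every weighting measure of finite risk. At levels $\alpha\in(0,1)$ it specializes as follows.

| Regression target | Minimax exponent | Rate $n^{-1/2}$ attainable iff |
|---|---|---|
| first-order superquantile, or any finite mixture | $\min\{\frac12,\frac{2s}{2s+d}\}$ | $s\ge d/2$ |
| second-order superquantile | $\min\{\frac12,\frac{3s}{2s+d}\}$ | $s\ge d/4$ |
| superquantile of order three or more | $\min\{\frac12,\frac{4s}{4s+d}\}$ | $s\ge d/4$ |

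Passing to second order thus halves the smoothness needed for the parametric rate, and no risk-averse choice of $\lambda$ lowers it further.

The exponent $4s/(4s+d)$ is familiar from smooth integral functionals [4, 10], higher-order influence functions [14], and variance estimation [17]. Our estimator combines the Taylor corrections of that literature with independent auxiliary samples, as in [13], and a smoothing of the risk profile. Lower bounds by moment matching for nonsmooth functionals go back to [11].

The additional difficulty here is that the conditional risk must be *exactly* linear under every hypothesis, which forces the priors onto level sets of $\mathcal R$. A separation argument shows that a fast estimator makes these level sets close to algebraic curves. Finiteness properties of such curves then force regularity of $\lambda$. This converse is what allows arbitrary weighting measures to be treated.

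The lower bounds are worst-case statements over the model. They use densities that oscillate in the response and, as in [3, 9], designs supported on separated cubes. We do not claim them for each fixed design or for smooth conditional densities. With unknown design we obtain the same exponent whenever it is at most $2s/d$, which always holds for $s\ge d/4$. The remaining range is left open; [2] shows that unknown designs can change exponents in a related problem.

Section 2 sets up the model and states the main theorem. Section 3 constructs the estimator, Section 4 proves the lower bounds, and Section 5 treats particular measures of risk. Supporting facts are in the Appendix.

## 2 Regression Framework

The risk profile of $\lambda$ is $\varphi(\beta)=\int_{[0,\beta)}(1-\alpha)^{-1}d\lambda(\alpha)$. It is nonnegative and nondecreasing with integral one, and $\mathcal R(F)=\int_0^1q_F\varphi$; see [15, Proposition 2.3]. Put

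$$\psi(\beta)=\beta-\int_0^\beta\varphi .$$

This function is concave and nonnegative, and vanishes at $0$ and $1$. On $(0,1)$ its second derivative is the measure $-(1-\beta)^{-1}d\lambda(\beta)$.

**2.1 Proposition** (distribution function formula). *If $F$ has finite mean, then*

$$\mathcal R(F)=\int y\,dF(y)+\int\psi(F(y))\,dy.\tag{2}$$

**Proof.** Write $q_F(\beta)=\int(1\{F(y)<\beta\}-1\{y<0\})\,dy$. Integrate against $\varphi$ and against $1$, applying Tonelli's theorem on each half-line, and subtract. $\square$

Fix $d\ge1$, $s>0$, $K\ge2^d$ and $\xi\in[0,1/2)$. The reference distribution $F_0$, with density $f_0$, has quantile function $q_0$ given by

$$q_0(1/2)=0,\qquad q_0'(\beta)=(\beta(1-\beta))^{-1-\xi}.$$

It is logistic for $\xi=0$ and has power tails otherwise. Its variance is finite. We assume throughout that $\mathcal R(F_0)<\infty$.

Balls $B(x,h)$ are taken in the maximum norm. The Hölder norm $\|\cdot\|_{C^s}$ on $[0,1]^d$ bounds the derivatives up to order $\lceil s\rceil-1$ and the Hölder constants of the highest ones.

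**2.2 Definition** (regression model). *The class $\mathcal P$ consists of the laws of $(X,Y)\in[0,1]^d\times\mathbb R$ whose design $P_X$ and conditional distribution functions $F_x$, $x\in[0,1]^d$, satisfy:*

*(a) $P_X$ has a density bounded by $K$, and $P_X(B(x,h))\ge h^d/K$ for $x$ in its support and $0<h\le1$;*

*(b) $F_x$ has a density $f_x$ with $1/K\le f_x/f_0\le K$;*

*(c) $\|x\mapsto F_x(y)-F_0(y)\|_{C^s}\le K\min\{F_0(y),1-F_0(y)\}$ for every $y$.*

For large $K$ this includes location models with logistic noise when $\xi=0$, and location-scale models with Student noise of $1/\xi$ degrees of freedom when $\xi>0$. The location and the positive scale may be any functions in $C^s$.

Let $z(x)=(1,x)$ and define

$$\theta(P)=E[z(X)z(X)^\top]^{-1}E[z(X)\mathcal R(F_X)].$$

By concavity and (b), $\psi(F_x)\le K\psi(F_0)$. By (a), the matrix is uniformly positive definite. Hence $\theta$ is bounded on $\mathcal P$.

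Let $\mathcal P_{\rm lin}$ be the subclass on which $\mathcal R(F_X)=\langle\theta,z(X)\rangle$ almost surely. For $n$ independent observations, set

$$\mathcal M_n=\inf_{\hat\theta}\sup_{P\in\mathcal P_{\rm lin}}\big(E|\hat\theta-\theta(P)|^2\big)^{1/2},\qquad r^*=\sup\{r\ge0\mid\mathcal M_n=O(n^{-r})\}.$$

Estimators may depend on the constants of the model and, unless stated otherwise, on $P_X$. We abbreviate

$$\rho=d/s,\qquad r_0=\min\Big\{\frac12,\frac{4s}{4s+d}\Big\}.$$

To measure the regularity of $\lambda$, we cut $\psi$ into dyadic blocks. For each nonzero integer $i$, let $u_i=2^{-|i|}$ and

$$\beta_i(t)=u_it\quad(i<0),\qquad\beta_i(t)=1-u_i(2-t)\quad(i>0).$$

Choose a smooth nonincreasing $\chi_*$ that equals $1$ on $(-\infty,3/4]$ and satisfies $\chi_*(t)+\chi_*(2-t)=1$. Put $\chi(t)=\chi_*(t)-\chi_*(2t)$. Let $\chi_i(t)=\chi(t)$ for $i<0$ and $\chi_i(t)=\chi(2-t)$ for $i>0$. The functions $\zeta_i=\chi_i\cdot(\psi\circ\beta_i)$ are supported in $[3/8,13/8]$, and telescoping gives

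$$\psi=\sum_i\zeta_i\circ\beta_i^{-1}\quad\text{on }(0,1).\tag{3}$$

Write $\Delta_\eta f(t)=f(t+\eta)-f(t)$. For $\gamma>0$ and $m=\lceil\gamma\rceil$, let

$$\|\zeta\|_{(\gamma)}=\sum_{j<m}\|\zeta^{(j)}\|_{L^1}+\sup_{\eta>0}\eta^{m-1-\gamma}\|\Delta_\eta\zeta^{(m-1)}\|_{L^1},$$

with value $\infty$ if these weak derivatives are not integrable functions.

**2.3 Definition** (regularity of a weighting measure). *Let*

$$S(r)=\sum_iu_i^{-r-\xi}\,\|\zeta_i\|_{((2+\rho)r)},\qquad r_\lambda=\sup\{r>0\mid S(r)<\infty\},$$

*with $r_\lambda=0$ if the set is empty.*

Finiteness of $S(r)$ implies finiteness at all smaller positive $r$.

**2.4 Theorem** (minimax exponent for mixed superquantiles). *Suppose that $\lambda(\{0\})<1$ and $\mathcal R(F_0)<\infty$. Then*

$$r^*=\min\Big\{\frac12,\ \frac{4s}{4s+d},\ r_\lambda\Big\}.$$

*Moreover:*

*(i) If $0<r\le r_0$ and $S(r)<\infty$, some estimator has root mean squared error $O(n^{-r})$ uniformly on $\mathcal P$. If also $r<2s/d$, it need not depend on $P_X$.*

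*(ii) $\mathcal M_n\ge c\,n^{-r_0}$ for some $c>0$.*

The theorem follows from Theorems 3.2, 4.2 and 4.4. In the excluded case $\mathcal R$ is the expectation, and least squares attains $n^{-1/2}$.

Below, constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the model, on $\lambda$, and on fixed auxiliary exponents. They never depend on $n$, the block $i$, or $P$.

## 3 Estimation Through Smoothed Profiles

By (2) and (3), we can estimate one block at a time. Fix $i$, drop it from the notation, and put

$$\nu=nu,\qquad G(x,y)=\beta^{-1}(F_x(y)),\qquad H(Y,y)=\beta^{-1}(1\{Y\le y\}).$$

Since $\beta$ is affine, $E[H(Y,y)\mid X=x]=G(x,y)$. For $i<0$ let

$$J=\big\{y\mid u/(3K)\le F_0(y)\le\min\{2Ku,\,1-1/(6K)\}\big\},$$

and for $i>0$ let $J$ be the reflection of this set in the origin. By (b), $\zeta(G(x,y))=0$ for $y\notin J$. For $y\in J$ and fixed $p\ge1$, conditions (b) and (c) give

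$$\|G(\cdot,y)\|_{C^s}\lesssim1,\qquad E[|H(Y,y)|^p\mid X]\lesssim u^{1-p},\qquad\partial_yG\gtrsim u^\xi.\tag{4}$$

The last inequality implies, for every integrable $f$,

$$\int_J|f(G(x,y))|\,dy\lesssim u^{-\xi}\|f\|_{L^1}.\tag{5}$$

A *Poisson sample* will mean a sample whose size is Poisson with mean $n/10$. Its restrictions to disjoint sets are independent. We write $\|\cdot\|_p$ for moment norms of random variables.

**3.1 Proposition** (local estimates). *Let $\nu\ge1$ and $0<h\le1$. From a Poisson sample one can form estimates $G_h(x,y)$, using only the observations with $X\in B(x,h)$, such that*

$$|EG_h-G|\lesssim h^s,\qquad\|G_h-G\|_2\lesssim h^s+(\nu h^d)^{-1/2}$$

*for $x$ in the support of $P_X$ and $y\in J$. If $\nu h^d\ge1$, the second bound holds for every fixed moment norm. If $\nu h^d\ge\nu^\varepsilon$ for a fixed $\varepsilon>0$, knowledge of $P_X$ is unnecessary.*

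The proof is in the Appendix.

**3.2 Theorem** (attainable rates). *Assertion (i) of Theorem 2.4 holds.*

**Proof.** Let $\gamma=(2+\rho)r$ and $m=\lceil\gamma\rceil$. Since $r\le4/(4+\rho)$, we have $\gamma<4$. Put $N=u^{-\xi}\|\zeta\|_{(\gamma)}$. We first estimate

$$T=E\Big[z(X)\int_J\zeta(G(X,y))\,dy\Big]$$

with root mean squared error $\lesssim N\nu^{-r}$. If $\nu<1$, the estimate zero suffices by (5). Assume $\nu\ge1$ and put $\delta=\nu^{-1/(2+\rho)}$, so that $\delta^\gamma=\nu^{-r}$.

*Construction.* Use a main sample of size $\lceil n/2\rceil$, with empirical mean $\mathbb P_n$, and four independent Poisson samples. One is a pilot sample and three are auxiliary.

Convolve $\zeta$ at scale $\delta$ with a smooth compactly supported kernel that has integral one and vanishing moments of orders one to three. By Taylor's formula, the result $\zeta_\delta$ satisfies

$$\|\zeta-\zeta_\delta\|_{L^1}+\delta^m\|\zeta_\delta^{(m)}\|_{L^1}\lesssim\delta^\gamma\|\zeta\|_{(\gamma)},\qquad\|\zeta_\delta^{(j)}\|_{L^1}\lesssim\|\zeta\|_{(\gamma)}\quad(j<m).\tag{6}$$

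Let $\hat G$ be the pilot estimate with $h^s=\delta$, truncated at a constant that bounds $|G|$. Its error $e=G-\hat G$ is bounded, and $\|e\|_p\lesssim\delta$ for each fixed $p$. Set $w_j=\zeta_\delta^{(j)}(\hat G)/j!$.

For $2\le j<m$, define $h_j$ by $h_j^{2s}=\delta^{\gamma-j+2}$. Then $h_j^s\le\delta$. For $1\le l\le j$, let $D_{jl}=G_{h_j}-\hat G$, with $G_{h_j}$ computed from auxiliary sample $l$. Put

$$U=\sum_{1\le j<m}j\,w_j\prod_{l=1}^{j-1}D_{jl},\qquad W=w_0-\sum_{2\le j<m}(j-1)\,w_j\prod_{l=1}^{j}D_{jl}.$$

The estimate is

$$\hat T=\mathbb P_n\Big[z\int_JU\,(H-\hat G)\,dy\Big]+\int z\int_JW\,dy\,dP_X.\tag{7}$$

*Evaluation at the pilot.* For fixed $a\ge0$, the moment bounds on $e$ give

$$\big\|(|e|+\delta)^a1\{|e|\ge|t|\}\big\|_2\lesssim\delta^a\min\{1,\delta^2/t^2\}.$$

Minkowski's inequality and (5) therefore yield, uniformly on the support of $P_X$,

$$\Big\|\int_J(|e|+\delta)^a\int_{|t|\le|e|}|f(G+t)|\,dt\,dy\Big\|_2\lesssim u^{-\xi}\delta^{a+1}\|f\|_{L^1}.\tag{8}$$

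For smooth $f$ we have $|f(\hat G)|\le|f(G)|+\int_{|t|\le|e|}|f'(G+t)|\,dt$. Hence (5), (6) and (8) imply

$$\Big\|\int_J|w_j|(|e|+\delta)^a\,dy\Big\|_2\lesssim N\delta^a\qquad(j<m).\tag{9}$$

*Bias.* Replacing $\zeta$ by $\zeta_\delta$ changes $T$ by $\lesssim N\delta^\gamma$. Next,

$$\Big|\zeta_\delta(G)-\sum_{j<m}w_je^j\Big|\le|e|^{m-1}\int_{|t|\le|e|}|\zeta_\delta^{(m)}(G+t)|\,dt.$$

By (6) and (8), this remainder contributes $\lesssim N\delta^\gamma$ in root mean square.

Given the pilot, $D_{jl}$ has mean $\bar e_j=e+O(h_j^s)$. The conditional mean of (7) reproduces the Taylor terms with $j\le1$ exactly. For $j=2,3$ it replaces $e^j$ by $je\bar e_j^{\,j-1}-(j-1)\bar e_j^{\,j}$. The discrepancies are

$$(e-\bar e_2)^2\qquad\text{and}\qquad(e-\bar e_3)^2(e+2\bar e_3).$$

By (9), each contributes $\lesssim N\delta^{j-2}h_j^{2s}=N\delta^\gamma$.

*Variance.* Condition on the pilot. Let $V_j(x)=\int_J|w_j|\,dy$ and $\sigma_j^2=(\nu h_j^d)^{-1}$, with $\sigma_1=0$. For fixed $j$, the factors $D_{jl}$ are independent, with bounded means and variances $\lesssim\sigma_j^2$. By (4) and Minkowski's inequality, the variance due to the main sample in the term of order $j\ge1$ is at most a constant times

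$$\nu^{-1}(1+\sigma_j^2)^{j-1}\int V_j^2\,dP_X.\tag{10}$$

After averaging over the main sample, the term of order $j\ge2$ has the form $\int zZ_j\,dP_X$, where

$$\operatorname{Var}Z_j(x)\lesssim V_j(x)^2\sigma_j^2(1+\sigma_j^2)^{j-1}.$$

The variables $Z_j(x)$ and $Z_j(x')$ are independent when $|x-x'|_\infty>2h_j$. Integration therefore gains a factor $h_j^d$ in variance. Since $h_j^d\sigma_j^2=\nu^{-1}$, we obtain (10) again.

By (9), $E\int V_j^2\,dP_X\lesssim N^2$. It remains to check three inequalities:

$$\nu^{-1}\le\nu^{-2r},\qquad\nu^{-1}\sigma_2^2=\nu^{-2+r\rho/2}\le\nu^{-2r},\qquad\nu^{-1}\sigma_3^4=\delta^{6+4\rho-\gamma\rho}\le\delta^{2\gamma}.$$

The first two follow from $r\le r_0$. The third follows from

$$\gamma(2+\rho)\le\frac{4(2+\rho)^2}{4+\rho}\le6+4\rho.$$

Thus $\|\hat T-T\|_2\lesssim N\nu^{-r}$.

*Unknown design.* If $r<2/\rho$, then $\nu h_j^d\ge\nu^{1-r\rho/2}$. The pilot bandwidth has $\nu h^d=\nu^{2/(2+\rho)}$. Proposition 3.1 therefore needs no knowledge of $P_X$. Replace $P_X$ in (7) by $\mathbb P_n$. As $\sigma_j\le1$, the added mean squared error is $\lesssim N^2/n$.

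*Assembly.* Add $\mathbb P_n[zY]$ and the estimates from all blocks. By (2), (3) and the triangle inequality, the sum estimates $E[z\mathcal R(F_X)]$ with error $\lesssim n^{-1/2}+S(r)n^{-r}$. Multiply it by the inverse of $\mathbb P_n[zz^\top]$.

Return zero instead if the five samples require more than $n$ observations, or if the least eigenvalue of that matrix falls below half its uniform population lower bound. These events have probability $O(1/n)$. Since $\theta$ is bounded and the matrix has error $O(n^{-1/2})$, the result follows. $\square$

## 4 Lower Bounds Through Duality

Again fix a block. On $(0,2)$ let

$$Q(t)=q_0(\beta(t)),\qquad\Gamma(t)=\psi(\beta(t))-\beta(t)=-\int_0^{\beta(t)}\varphi.$$

On $[0.1,1.95]$ we have $Q'\asymp u^{-\xi}$, and each higher derivative of $Q$ is $O(u^{-\xi})$. The function $\Gamma$ is concave and nonincreasing, and

$$u^{-\xi}(\Gamma(0)-\Gamma(2))\lesssim1.\tag{11}$$

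For $i<0$ this follows from $\int_0^{2u}\varphi\le2u$. For $i>0$ it follows from $\int_0^1(1-\alpha)^{-\xi}\varphi(\alpha)\,d\alpha<\infty$, a consequence of $\mathcal R(F_0)<\infty$.

Let $I=[0.3,1.7]$. Fix smooth nonnegative functions $B_1$ and $B_2$. The first is supported in $(0.1,1.85)$ and equals one on $[0.2,1.8]$. The second is nonzero and supported in $(1.9,1.95)$.

Call a measurable $v$ *admissible* if it is supported in $[0.25,1.75]$, $|v|\le1$, and $\int v=0$. With a small constant $c_0>0$, put

$$Q_v(t)=Q(t)+c_0u^{-\xi}\int_0^tv.$$

For small $a$ and $b$, define a distribution function by

$$F_{v,a,b}(Q_v(t))=\beta\big(t+aB_1(t)+bB_2(t)\big),\qquad0<t<2,$$

and let it equal $F_0$ elsewhere. Its density divided by $f_0$ is $1+O(c_0+|a|+|b|)$. The event $Y\in Q((0,2))$ has probability $2u$. Given that event, $Q_v^{-1}(Y)$ has density

$$\tfrac12(1+aB_1'+bB_2')\quad\text{on }(0,2).\tag{12}$$

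By (2), $\mathcal R(F_{v,a,b})=\mathcal R(F_{v,0,0})+\Phi_v(a)+\Psi(b)$, where

$$\Phi_v(a)=\int[\Gamma(t+aB_1)-\Gamma(t)]\,Q_v'\,dt,\qquad\Psi(b)=\int[\Gamma(t+bB_2)-\Gamma(t)]\,Q'\,dt.$$

Let $t_b$ be the inverse of $t\mapsto t+bB_2(t)$. Substitution and integration by parts give

$$\Psi(b)=\text{const}-\int_{1.9}^{1.95}\Gamma'(t)\,Q(t_b(t))\,dt.$$

By (11), $\Psi$ is therefore smooth near zero, with each derivative bounded uniformly in $i$. Also $|\Phi_v|\lesssim1$. With $w=u^{1-\xi}\varphi(\beta(1.875))$, monotonicity of $\varphi$ gives a constant $C_1$, independent of $i$ and $v$, such that

$$|\Phi_v(a)|\le C_1w|a|,\qquad\Psi'(b)\le-w/C_1.\tag{13}$$

For small $\delta>0$, define the compact level sets

$$\mathcal Z_\vartheta=\{(a,b)\mid|a|\le\delta,\ |b|\le2C_1^2\delta,\ \Phi_v(a)+\Psi(b)=\vartheta\}.$$

**4.1 Proposition** (indistinguishable level sets). *There is $c>0$ with the following property. Let $v$ be admissible, $\delta\le c$, and $\Lambda=nu\delta^{2+\rho}\le1$. Let $\pi_0$ and $\pi_1$ be probability measures on $\mathcal Z_0$ and $\mathcal Z_\vartheta$. Then $\mathcal M_n\ge|\vartheta|/4$ in either of these cases:*

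*(i) their moments agree through total degree $p$, and $\delta^{-\rho}\Lambda^{(p+1)/2}\le c$;*

*(ii) $\pi_0$ is concentrated at the origin, $\pi_1$ has mean zero, and $\delta^{-\rho}\Lambda^2\le c$.*

**Proof.** Partition $[0,1]^d$ into cubes of side $h$, where $h^s\asymp\delta$ and $\delta/h^s$ is sufficiently small. Let $P_X$ be uniform on the concentric cubes of side $h/2$. Its density is at most $2^d$. A ball of radius $t\le1$ centered in its support has probability at least $(t/2)^d$. Thus (a) holds.

Under hypothesis $j\in\{0,1\}$, draw a pair $(a,b)$ from $\pi_j$ independently for each cube. Multiply it by a rescaled smooth bump that equals one on the inner cube and vanishes near the boundary of the outer one. This defines $a(x)$ and $b(x)$, and we set $F_x=F_{v,a(x),b(x)}$.

Condition (b) holds by the density bound above. The Hölder norm in (c) is $O(u(c_0+\delta h^{-s}))$, and it vanishes unless $\min\{F_0,1-F_0\}\gtrsim u$. So (c) holds too. On the support of $P_X$ the conditional risk is constant. Both hypotheses therefore lie in $\mathcal P_{\rm lin}$, with the same design and with intercepts differing by $\vartheta$.

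Condition on the covariates and on which responses lie in $Q((0,2))$. This information has the same law under both hypotheses, as do the remaining responses. The cubes are then independent.

Consider a cube with $k$ responses in $Q((0,2))$, and expand the product of the densities (12). Since $B_1'$ and $B_2'$ integrate to zero, terms indexed by different subsets of observations are orthogonal under the uniform law. Terms of degree at most $p$ cancel between the two mixtures. Relative to the uniform law, the squared $L^2$ distance between the mixture densities is thus at most

$$4\sum_{l>p}\binom kl(C\delta^2)^l.$$

As $k$ is binomial, $E\binom kl\le(2nuh^d)^l/l!$. The expected squared distance is therefore at most $C'\Lambda^{p+1}$.

In case (i), summing total variation distances over the cubes gives $O(\delta^{-\rho}\Lambda^{(p+1)/2})$. In case (ii), take $p=1$. The squared distance is then a chi-square divergence, so the total Kullback–Leibler divergence is $O(\delta^{-\rho}\Lambda^2)$.

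For small $c$, the total variation distance between the hypotheses is at most $1/2$ in both cases. The average absolute error of any estimate of the intercept is then at least $|\vartheta|/4$. $\square$

**4.2 Theorem** (barrier for all risk-averse mixtures). *If $\lambda(\{0\})<1$, then $\mathcal M_n\gtrsim n^{-r_0}$.*

**Proof.** Choose a block with $\lambda(\beta(I))>0$, and take $v=0$. Then $w>0$.

First let $X$ be uniform and independent of $Y$, and compare $(a,b)=(0,0)$ with $(0,cn^{-1/2})$. The Kullback–Leibler divergence between the samples is $O(c^2)$. By (13), the risks differ by $\gtrsim n^{-1/2}$. Hence $\mathcal M_n\gtrsim n^{-1/2}$.

Next, (13) and the intermediate value theorem provide $b$ with $|b|\le2C_1^2\delta$ and

$$\Phi_0(\delta)+\Psi(b)=\Phi_0(-\delta)+\Psi(-b)=:\vartheta.$$

Since $\Gamma$ is concave and $\Gamma''$ has nonzero mass on $I$,

$$2\vartheta\le\int_{0.2}^{1.8}[\Gamma(t+\delta)+\Gamma(t-\delta)-2\Gamma(t)]\,Q'(t)\,dt\le-c'\delta^2.$$

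Apply Proposition 4.1(ii), with $\pi_1$ uniform on $\pm(\delta,b)$ and $\delta$ a small multiple of $n^{-2/(4+\rho)}$. This gives $\mathcal M_n\gtrsim n^{-4/(4+\rho)}$. $\square$

The next result converts the accuracy of an estimator into smoothness of the risk profile.

**4.3 Proposition** (estimation error bounds finite differences). *Let $\lambda(\{0\})<1$, and fix integers $p,M\ge2$. Suppose that $n,u,\delta$ satisfy the numerical conditions of Proposition 4.1(i). If $\eta/\delta$ is sufficiently small, depending only on $p$ and $M$, then*

$$u^{-\xi}\|\Delta_\eta^{M+1}\Gamma\|_{L^1(I)}\lesssim\mathcal M_n+\delta^M+(\eta/\delta)^M.$$

**Proof.** *Algebraic approximation.* We claim that there is $D=D(p,M)$ with the following property. For each admissible $v$, one can remove at most $D$ points from $(0,\delta)$ so that, on each remaining interval,

$$|\Phi_v-f|\lesssim\mathcal M_n+\delta^M\tag{14}$$

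for a $C^{M+1}$ function $f$ whose $M$th derivative is monotone and does not change sign.

Set $\vartheta=5\mathcal M_n>0$. If $\vartheta>C_1w\delta$, then $f=0$ works by (13). Otherwise $w>0$, and (13) shows that $\mathcal Z_0$ and $\mathcal Z_\vartheta$ are graphs of continuous functions of $a\in[-\delta,\delta]$.

Map these graphs by the vector of all monomials in $(a,b)$ of degree at most $p$. The convex hulls of the two images are compact. They are also disjoint, since a common point would give measures as in Proposition 4.1(i), and hence $\mathcal M_n\ge5\mathcal M_n/4$. Strict separation yields a polynomial $\Pi(a,b)$ of degree at most $p$ that is negative on $\mathcal Z_0$ and positive on $\mathcal Z_\vartheta$.

Let $\Psi_M$ be the Taylor polynomial of $\Psi$ at zero of degree $M-1$. Apply Proposition A.2 to $\Pi$ and $-\Psi_M$. On each resulting interval, some continuous root $b(a)$ of $\Pi(a,\cdot)$ lies between the two graphs at one point. It stays between them throughout, because $\Pi$ does not vanish on either graph. By monotonicity of $\Psi$,

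$$0\le\Phi_v(a)+\Psi(b(a))\le\vartheta.$$

Thus $f(a)=-\Psi_M(b(a))$ satisfies (14), which proves the claim. Note that $|f|\lesssim1$, since $\Phi_v$ and $\mathcal M_n$ are bounded.

*Choice of the density.* Write $\omega=\|\Delta_\eta^{M+1}\Gamma\|_{L^1(I)}$. Let $g=1_I\operatorname{sign}(\Delta_\eta^{M+1}\Gamma)$ and $v_0(t)=g(t-\eta)-g(t)$. Then

$$|v_0|\le2,\qquad\int v_0=0,\qquad\int v_0\,\Delta_\eta^M\Gamma=\omega.$$

Divide $(0,\delta)$ into $L=2D+2$ equal open intervals with midpoints $a_1,\dots,a_L$. For any signs $\epsilon_l$, the function

$$v(t)=\frac1{2L}\sum_{l=1}^L\epsilon_l\,v_0(t+a_l)$$

is admissible. Since $B_1=1$ on its support,

$$\Delta_\eta^M\Phi_v(a)=\Delta_\eta^M\Phi_0(a)+c_0u^{-\xi}\int\Delta_\eta^M\Gamma(t+a)\,v(t)\,dt.$$

At $a=a_l$, the coefficient of $\epsilon_l$ is $c_0u^{-\xi}\omega/(2L)$. With independent uniform signs, it follows that

$$|\Delta_\eta^M\Phi_v(a_l)|\ge c_0u^{-\xi}\omega/(2L)\tag{15}$$

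with probability at least $1/2$. Fix signs for which (15) holds at $D+1$ or more indices. One of the corresponding intervals contains none of the points removed for this $v$.

*Comparison.* Take a point $a$ in the middle half of that interval. On one side of $a$, over a length $\delta/(4L)$, the derivative $f^{(M)}$ keeps its sign and has magnitude at least $|f^{(M)}(a)|$. An $M$th difference across this length gives

$$|f^{(M)}(a)|\,\big(\delta/(4LM)\big)^M\le2^M\sup|f|\lesssim1.$$

If $M\eta<\delta/(4L)$, we conclude that $|\Delta_\eta^Mf(a_l)|\lesssim(\eta/\delta)^M$. Combining this with (14) and (15) completes the proof. $\square$

**4.4 Theorem** (necessity of regularity). *Let $\lambda(\{0\})<1$. If $\mathcal M_n=O(n^{-r})$ with $0<r\le r_0$, then $r_\lambda\ge r$.*

**Proof.** We first show that

$$u^{-\xi}\sup_{(0,2)}\psi\circ\beta\lesssim u^r.\tag{16}$$

For $i<0$, use $\psi\circ\beta\le2u$ and $r+\xi<1$.

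For $i\ge2$, take $v=0$ and $Y$ independent of a uniform $X$. Compare $(a,b)=(0,0)$ with $(0,c)$ at sample size $n=\lfloor1/(4u)\rfloor$. The total variation distance is at most $2un\le1/2$. By (13), $w\lesssim\mathcal M_n\lesssim u^r$, that is,

$$\varphi(1-u/8)\lesssim u^{r+\xi-1}.$$

Summing over dyadic intervals gives $\int_{1-2u}^1\varphi\lesssim u^{r+\xi}$ for all $i>0$. This integral bounds $\psi\circ\beta$, so (16) follows.

Now fix $\varepsilon>0$ so small that $r'=r(1-2(2+\rho)\varepsilon)$ is positive. Choose integers $p\ge4/\varepsilon$ and $M\ge\max\{4,r/\varepsilon\}$. With $\tau=u\eta^{2+\rho}$, we claim that for some $\eta_0>0$ independent of $i$,

$$u^{-\xi}\|\Delta_\eta^{M+1}(\psi\circ\beta)\|_{L^1(I)}\lesssim\tau^{r'}\qquad(0<\eta\le\eta_0).\tag{17}$$

If $\eta>\tau^{2\varepsilon}$, then $u^r\le\tau^{r'}$, and (16) suffices. Otherwise set

$$\delta=\eta\tau^{-\varepsilon},\qquad n=\lceil\tau^{-1+(3+\rho)\varepsilon}\rceil.$$

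These choices give

$$\delta\le\tau^\varepsilon,\qquad\eta/\delta=\tau^\varepsilon,\qquad\Lambda\le2\tau^\varepsilon,\qquad\delta^{-\rho}\le\tau^{-1}.$$

Proposition 4.3 therefore applies when $\eta_0$ is small. As $\Gamma-\psi\circ\beta$ is affine, the left side of (17) is $\lesssim n^{-r}+\tau^{M\varepsilon}\lesssim\tau^{r'}$. This proves the claim.

By (16), (17) and Proposition A.1, every $r''\in(0,r')$ satisfies

$$u_i^{-\xi}\|\zeta_i\|_{((2+\rho)r'')}\lesssim u_i^{r'}.$$

Hence $S(r'')\lesssim\sum_iu_i^{r'-r''}<\infty$. Let $\varepsilon\downarrow0$. $\square$

## 5 Applications to First- and Second-Order Superquantiles

We now evaluate the criterion, always for the model of Definition 2.2.

**5.1 Corollary** (superquantiles of every order). *For the superquantile of order $k\ge1$ at level $\alpha\in(0,1)$,*

$$r^*=\min\Big\{\frac12,\ \frac{(k+1)s}{2s+d},\ \frac{4s}{4s+d}\Big\},\qquad\mathcal M_n=O(n^{-r^*}).$$

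*In particular, $\mathcal M_n\asymp n^{-1/2}$ exactly when $s\ge d/2$ if $k=1$, and exactly when $s\ge d/4$ if $k\ge2$. Provided $s\ne d/4$, this rate is then attainable without knowing the design. For $k\ge3$ one has $\mathcal M_n\asymp n^{-r_0}$ for all $s$.*

**Proof.** By induction on $k$ and Fubini's theorem,

$$\varphi(\beta)=\frac{1\{\beta>\alpha\}}{(1-\alpha)(k-1)!}\Big(\log\frac{1-\alpha}{1-\beta}\Big)^{k-1}.$$

Thus $\psi$ is $C^{k-1}$ on $(0,1)$ and smooth on each side of $\alpha$, and $\psi^{(k)}$ jumps at $\alpha$. All the norms $\|\zeta_i\|_{(\gamma)}$ are therefore finite exactly when $\gamma\le k+1$. For large $|i|$ they are $O(u_i|i|^{k-1})$.

Since $\xi<1/2$, for $r\le1/2$ we have $S(r)<\infty$ exactly when $(2+\rho)r\le k+1$. Apply Theorem 2.4. $\square$

**5.2 Corollary** (mixtures with a singular part). *Suppose that*

$$\int(1-\alpha)^{-1/2-\xi}\,d\lambda(\alpha)<\infty,$$

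*and let $r_1=\min\{1/2,\,2s/(2s+d)\}$. Then the rate $n^{-r_1}$ is attainable without knowing the design. If $\lambda$ has a nonzero singular part on $(0,1)$, then $r^*=r_1$.*

**Proof.** Concavity gives $\|\zeta_i\|_{(2)}\lesssim\sup_{(0,2)}\psi\circ\beta_i$. This supremum is at most $2u_i$ for $i<0$, and at most $\int\min\{1,2u_i/(1-\alpha)\}\,d\lambda(\alpha)$ for $i>0$. Moreover,

$$\sum_{i>0}u_i^{-1/2-\xi}\min\{1,2u_i/(1-\alpha)\}\lesssim(1-\alpha)^{-1/2-\xi}.$$

Hence $S(r_1)<\infty$. Since $r_1\le r_0$ and $r_1<2s/d$, Theorem 2.4(i) gives the first assertion.

If $S(r)<\infty$ with $(2+\rho)r>2$, then $\psi''$ is a locally integrable function. This rules out a singular part and gives the second assertion. $\square$

For $\xi=0$, the integrability assumption is the one used in [15] to obtain weakly compact risk envelopes. The corollary covers every finite mixture with a positive level. Replacing a second-order superquantile by any fixed finite mixture, as the regression target, therefore moves the threshold back from $d/4$ to $d/2$.

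**5.3 Corollary** (intermediate regularity). *Let $\lambda$ have compact support in $(0,1)$. Let $\kappa\in[0,\infty]$ be the supremum of the $\gamma>0$ for which $\lambda$ has a density with finite norm $\|\cdot\|_{(\gamma)}$, with $\kappa=0$ if there is none. Then*

$$r^*=\min\Big\{\frac12,\ \frac{(2+\kappa)s}{2s+d},\ \frac{4s}{4s+d}\Big\}.$$

**Proof.** The function $\psi$ is affine near both endpoints, so the blocks with large $|i|$ contribute a convergent series to $S(r)$ for $r\le1/2$. The remaining norms are finite for $\gamma\le2$ by concavity. For $\gamma>2$, the identity $\psi''=-(1-\beta)^{-1}d\lambda$ shows that they are all finite exactly when $\lambda$ has a density with finite norm $\|\cdot\|_{(\gamma-2)}$. Apply Theorem 2.4. $\square$

## A Appendix

**Proof of Proposition 3.1.** Let $\phi(t)$ be the vector of monomials of degree less than $s$, multiplied by $1\{|t|_\infty\le1\}$. Put $\phi_l=\phi((X_l-x)/h)$ and $n'=n/10$, and define

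$$\hat A=\frac1{n'h^d}\sum_l\phi_l\phi_l^\top,\qquad A=E\hat A.$$

By (a), $A$ is the Gram matrix of a measure on $[-1,1]^d$ with density at most $K$ and mass at least $1/K$. For polynomials of bounded degree with unit coefficient norm, the volume of the set where their absolute value is below $t$ tends to zero uniformly as $t\downarrow0$. The eigenvalues of $A$ therefore lie in a fixed interval $[c,C]\subset(0,\infty)$. Set

$$G_h(x,y)=\frac1{n'h^d}\sum_l\phi(0)^\top A^{-1}\phi_l\,H(Y_l,y).$$

The weights reproduce polynomials in expectation, so the bias is $O(h^s)$. By (4), the cumulant of order $p\ge2$ of this Poisson sum is $O((\nu h^d)^{1-p})$. This gives the moment bounds.

If $P_X$ is unknown, replace $A$ by $\hat A$ when the eigenvalues of $\hat A$ lie in $[c/2,2C]$, and return zero otherwise. On the first event there are $O(nh^d)$ nonzero weights, each $O(1/(nh^d))$, and they reproduce polynomials exactly. Given the covariates, the bias is $O(h^s)$, and Rosenthal's inequality with (4) gives the moment bounds.

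By Bernstein's inequality, the other event has probability $O(\exp(-c'\nu^\varepsilon))$. Since $h\ge\nu^{-1/d}$, this is $O(h^{ps})$ for every fixed $p$. $\square$

We also used two standard results. The first is a consequence of Marchaud's inequality and the description of Lipschitz spaces by higher differences; see [6, Chapters 2 and 6].

**A.1 Proposition** (higher differences). *Let $0<\gamma<\gamma'<M+1$, and let $\chi$ be smooth with compact support in the interior of $I$. Suppose that $f$ is integrable on $(0,2)$, that $\|f\|_{L^1(I)}\le N$, and that $\|\Delta_\eta^{M+1}f\|_{L^1(I)}\le N\eta^{\gamma'}$ for $0<\eta\le\eta_0$. Then $\|\chi f\|_{(\gamma)}\le CN$, with $C$ independent of $f$ and $N$.*

The second is smooth cell decomposition for semialgebraic families [7, Chapters 3 and 7], with the coefficients of the polynomials as parameters.

**A.2 Proposition** (algebraic branches). *For integers $p$ and $M$ there is $D$ with the following property. Let $\Pi(a,b)$ be a nonzero polynomial of degree at most $p$, and let $g$ be a univariate polynomial of degree less than $M$. One can remove at most $D$ points from $\mathbb R$ so that, on each remaining interval, the real roots of $\Pi(a,\cdot)$ are given by finitely many continuous functions of $a$. For each such root $b(a)$, the function $g(b(a))$ is $C^{M+1}$, and its derivatives of orders $M$ and $M+1$ do not change sign.*
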